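# Manufactured Data Leak Their Labels: Sharp Thresholds for Shortcuts in Solver-Free Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manufactured data train a neural operator without a solver: one samples a field $u$ from a prior, computes the forcing $f=\mathcal N(u)$, and regresses $u$ on $f$. We ask whether $f$ gives $u$ away without the equation being solved, and answer this for semilinear parabolic equations with Matérn-type Gaussian priors. A band of high frequencies of $f$ acts as a white-noise observation of $\Phi'(u)$, where $\Phi$ is the nonlinearity, with an explicit signal-to-noise ratio that does not depend on the prior. Below a critical dimension, the high-frequency tail of $f$ reveals nothing about $u$. At and above it, the tail determines $u$ exactly and locally. For viscous Burgers, a product of two high-pass filtered copies of $f$ drives the training loss to zero, and every sequence of quadratic operators with vanishing loss collapses to a constant on band-limited inputs of zero spatial mean. By a second mechanism, the Kuramoto–Sivashinsky prior of the Wasserstein Data Synthesis Pipeline (WaSP) leaks its labels in the continuum limit already in one dimension.

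## 1 Introduction

Neural operators approximate solution maps of partial differential equations (PDEs) from input–solution pairs (Li et al., 2021). Producing these pairs with a solver is expensive. A cheap alternative samples the solution first and obtains the input by differentiation (Hasani and Ward, 2024; Sojitra and San, 2025). The resulting pairs are exact and are called *manufactured data* (MD).

Liu et al. (2026) show that manufactured inputs can be mutually singular with the target inputs, and they design WaSP to move from one distribution to the other in small steps. One of their examples contains more than singularity. For the Kirchhoff operator $\mathcal N(u)=-M(u)\,\partial_x^2u$, their separating statistic converges to $M(u)^2$. The fine scales of the input therefore reveal a scalar function of the label.

This suggests a question: *how much of its own label does a manufactured input reveal through its fine scales?* A solver for a parabolic equation relies on the initial condition and the large scales of the forcing. If the label can be read off after all of these are deleted, then the training problem has an exact solution that is useless as a solver.

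**Our Contribution.** We study equations with a linear part of order $K$ and a polynomial nonlinearity $\Phi$ under $m<K$ derivatives, in $d$ space dimensions. We prove four results.

First, we compute the limiting optimal MD loss for a band of high frequencies. The band is worth exactly one white-noise observation of $\Phi'(u)$ (Theorem 4). Second, we prove an all-or-nothing law with critical dimension $K-2m$, including the critical case (Theorem 6). Third, we show that the much smoother Kuramoto–Sivashinsky prior of Liu et al. (2026) leaks completely even below that dimension (Theorem 7). Fourth, we show that least squares over quadratic operators is forced to take the shortcut, so that a small training loss implies a large test error (Theorem 8).

**Paper Organization.** Section 2 fixes the setting. Section 3 quantifies the leak, and Section 4 derives its consequences for training. Section 5 discusses scope, Section 6 reviews earlier work, and Section 7 concludes. All proofs are in the appendix.

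## 2 Preliminaries

We describe the equations (Section 2.1), the priors (Section 2.2), and the notion of a shortcut (Section 2.3).

### 2.1 PDE Setting and Notation

We work on the space–time torus $\mathbb T^{1+d}$ with period $2\pi$ and normalized measure. Frequencies are $k=(\tau,\xi)\in\mathbb Z^{1+d}$, with Fourier modes $e_k$. We write $\Pi_E$ for the projection onto a frequency set $E$ and $\|\cdot\|$ for the $L^2$ norm. The PDE operator is

$$\mathcal N(u)=\mathcal Lu+q(D)\Phi(u),\qquad \mathcal L=\partial_t+A(D).$$

**Assumption 1 (Equation).** $A(D)$ and $q(D)\neq0$ are differential operators in $x$ with constant real coefficients and orders $K>m\ge0$. The principal symbol $A_K(\xi)$ is positive for $\xi\ne0$. The function $\Phi$ is a real polynomial of degree $\ell\ge2$.

Set

$$p_k=i\tau+A(\xi),\qquad q_k=q(\xi),\qquad r_k=q_k/p_k,\qquad d_c=K-2m.$$

Outside a finite set, which we omit whenever $r_k$ appears, $|p_k|\asymp|\tau|+|\xi|^K$. Hence $r_k\to0$ and $p_{k+j}/p_k\to1$ as $|k|\to\infty$, and

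$$\sum_\tau|r_k|^2\lesssim\langle\xi\rangle^{2m-K},\qquad \sum_\tau|r_k|^4\lesssim\langle\xi\rangle^{4m-3K}.\tag{1}$$

| Equation | $A(\xi)$ | $q(\xi)$ | $\Phi(u)$ | $d_c$ |
|---|---|---|---|---|
| Burgers | $\nu\lvert\xi\rvert^2$ | $i\xi_1$ | $u^2/2$ | 0 |
| Cahn–Hilliard | $\nu\lvert\xi\rvert^4-\lvert\xi\rvert^2$ | $\lvert\xi\rvert^2$ | $u^3$ | 0 |
| Allen–Cahn | $\nu\lvert\xi\rvert^2-1$ | $1$ | $u^3$ | 2 |
| Kuramoto–Sivashinsky (KS) | $\nu\lvert\xi\rvert^4-\lvert\xi\rvert^2$ | $i\xi_1$ | $u^2/2$ | 2 |

### 2.2 Manufactured Solution Distributions

Let $g_k$ be the Fourier coefficients of real white noise, so that $g_{-k}=\bar g_k$ and $\mathbb Eg_k\bar g_l=\delta_{kl}$. A manufactured pair is

$$u=\sum_k\sigma_kg_ke_k,\qquad f=\mathcal N(u),$$

where the power spectrum $S_k=\sigma_k^2$ is even and summable. The MD loss of an operator $\mathcal Q$ is $\mathcal L_{\rm MD}(\mathcal Q)=\mathbb E\|\mathcal Q(f)-u\|^2$. Pairs for an initial-value problem are obtained by restriction to a time window, as in Liu et al. (2026).

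**Assumption 2 (Matérn-type prior).** $S_k>0$ for all $k$, and $S_{k+j}/S_k\to1$ as $|k|\to\infty$ for each $j$. There is $C_S\geq 1$ with $\min(S_j,S_l)\le C_SS_{j+l}$ for all $j,l$.

This covers the Matérn spectra $c(\kappa^2+|k|^2)^{-a}$ of every smoothness and their parabolic versions $c(1+\tau^2+|\xi|^{2K})^{-a}$.

### 2.3 Shortcuts

**Definition 3 (Blind operator).** Let $O\subset\mathbb T^{1+d}$ be open and nonempty. A measurable map $\mathcal S:\mathcal D'(O)\to L^2(O)$ is *blind* if $\mathcal S(v+h)=\mathcal S(v)$ for every $v$ and every real trigonometric polynomial $h$.

A blind operator receives no initial or boundary data, and it returns the same output for all band-limited forcings. At finite resolution we use *product layers*

$$\mathcal Q(f)=b_0(D)\big[\,b_1(D)f\cdot b_2(D)f\,\big]-c,\tag{2}$$

where the multipliers $b_i$ are finitely supported and $c$ is a constant. Since $4xy=(x+y)^2-(x-y)^2$, this is a Fourier neural operator with one hidden layer, two channels and the square activation.

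## 3 Label Leakage in Manufactured Data

Section 3.1 measures the information in one frequency band. Section 3.2 treats the whole tail, and Section 3.3 turns to the prior used by WaSP.

### 3.1 The Information in a Frequency Band

The mechanism can be seen by freezing the large scales of $u$. Near a point $z$, the power spectrum of $f$ at a high frequency $k$ should then be

$$S_k\,|p_k+q_k\Phi'(u(z))|^2\approx S_k|p_k|^2\big(1+2\operatorname{Re}r_k\,\Phi'(u(z))\big).$$

Each mode carries a faint copy of $\Phi'(u)$. For a symmetric frequency set $E=-E$, define the total strength

$$J(E)=2\sum_{k\in E}(\operatorname{Re}r_k)^2 .$$

Write $\operatorname{mmse}(\varphi\mid X)=\mathbb E\|\varphi-\mathbb E[\varphi\mid X]\|^2$. Then $\operatorname{mmse}(u\mid\Pi_Ef)$ is the least MD loss of any operator that reads only the modes in $E$.

**Theorem 4 (Leakage formula).** *Suppose Assumptions 1 and 2 hold. Let $E_n$ be symmetric sets with $\min_{k\in E_n}|k|\to\infty$, and put $w^n=r\mathbf 1_{E_n}$. Suppose that*

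$$\sup_n\|w^n\|_{\ell^2}<\infty,\qquad\|w^n_{\cdot+j}-w^n\|_{\ell^2}\to0\ \text{ for each }j,\qquad J(E_n)\to J.\tag{3}$$

*Let $W$ be a space–time white noise independent of $u$. For every square-integrable function $\varphi$ of $u$ with values in a separable Hilbert space,*

$$\operatorname{mmse}(\varphi\mid\Pi_{E_n}f)\longrightarrow\operatorname{mmse}\big(\varphi\mid\sqrt J\,\Phi'(u)+W\big).$$

*In particular, if $\Phi(u)=u^2/2$, then*

$$\operatorname{mmse}(u\mid\Pi_{E_n}f)\longrightarrow\sum_k\frac{S_k}{1+JS_k},\tag{4}$$

*and product layers reading only modes in $E_n$ attain this limit.*

The strength $J$ does not involve the prior. A smoother Matérn prior lowers the amplitude of the high modes but leaves their information unchanged.

**Example 5 (Critical bands).** Take $E_n=\{n<|\xi|\le\kappa n\}$ and $d=d_c$. The band has $O(n^{d-1})$ boundary values of $\xi$, each contributing $O(n^{-d})$ by (1). Inside the band, $|r_{k+j}-r_k|\lesssim_jn^{m-1}/|p_k|$. This gives the first two conditions in (3), and a Riemann sum gives

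$$J=\pi\int_{1<|\xi|<\kappa}\frac{|q_m(\xi)|^2}{A_K(\xi)}\,d\xi,$$

where $q_m$ is the principal symbol of $q$. In two dimensions this equals $2\pi^2\nu^{-1}\log\kappa$ for Allen–Cahn and $\pi^2\nu^{-1}\log\kappa$ for KS. Every high octave thus leaks the same amount, and the amount grows as the dissipation decreases.

### 3.2 An All-or-Nothing Law

**Theorem 6 (Critical dimension).** *Suppose Assumptions 1 and 2 hold.*

1. *If $d<d_c$, then $\operatorname{mmse}(u\mid\Pi_{\{|k|>n\}}f)\to\mathbb E\|u\|^2$, and every blind operator is almost surely constant on manufactured inputs.*
2. *If $d\ge d_c$, then for every nonempty open $O$ there is a blind operator $\mathcal S$ that vanishes on $C^\infty(O)$ and almost surely satisfies*
$$\mathcal S(\lambda f|_O+h)=u|_O\qquad\text{for all }\lambda>0\text{ and }h\in C^\infty(O).$$
3. *If $d\ge d_c$ and $\Phi(u)=u^2/2$, then for every $n$ and $\varepsilon>0$ some product layer reading only modes $|k|>n$ has $\mathcal L_{\rm MD}<\varepsilon$.*

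From the critical dimension on, the forcing on an arbitrarily small space–time ball determines the solution on that ball. This remains true when the forcing is known only up to scale and up to a smooth function. With Matérn-type priors, the tails of Burgers and Cahn–Hilliard data always leak. Those of Allen–Cahn and KS data leak nothing in one dimension and everything in two.

### 3.3 Priors with a Gaussian Temporal Spectrum

For KS in one dimension, Liu et al. (2026, Section 6.1) use a separable prior with a Gaussian temporal factor and a spatial factor fitted to the attractor. This prior violates Assumption 2, and it leaks although $d<d_c$.

**Theorem 7 (Leakage of the WaSP prior).** *Let $d=1$ and $\mathcal N(u)=\partial_tu+\nu\partial_x^4u+\partial_x^2u+u\partial_xu$. Let $S_{\tau,\xi}=e^{-2c\tau^2}P(\xi)$, where $c>0$, $P(0)\ge0$, $P(\xi)>0$ for $\xi\ne0$, and $\sum_\xi\xi^{10}P(\xi)<\infty$. Let $O=(0,T)\times\mathbb T$ with $0<T<2\pi$. Then there is a blind operator $\mathcal S$ with $\mathcal S(0)=0$ such that, almost surely,*

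$$\mathcal S(\lambda f|_O+h)=u|_O$$

*for all $\lambda>0$ and all continuous $h$ that are trigonometric polynomials in $t$.*

The mechanism differs from that of Theorem 6. Temporal modes of $u$ decay like $e^{-c\tau^2}$, while those of $u^2$ decay like $e^{-c\tau^2/2}$. The tail of $f$ is therefore dominated by the nonlinear term, and the proof extracts a square root in complex time.

## 4 Consequences for Solver-Free Training

The existence of a shortcut does not by itself show that training selects it. Section 4.1 gives a model class in which training must do so, and Section 4.2 examines two possible remedies.

### 4.1 Collapse of the Fitted Operator

A *quadratic operator* is an $L^2$-valued polynomial of degree at most two in finitely many Fourier coefficients of its input. It may read the low modes and need not be translation invariant.

**Theorem 8 (Small training loss forces collapse).** *Suppose Assumptions 1 and 2 hold, $\Phi(u)=u^2/2$, and $d<3K-4m$. Let $F$ be a finite set of frequencies on which $q_k\neq0$. There is a constant $C_F$ such that every quadratic operator $\mathcal Q$, at any resolution, satisfies*

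$$\|\mathcal Q(h)-\mathcal Q(0)\|^2\le C_F\big(\|h\|^2+\|h\|^4\big)\,\mathcal L_{\rm MD}(\mathcal Q)\tag{5}$$

*for every $h$ with frequencies in $F$.*

Consider any target distribution of such inputs with $\mathbb E\|h\|^4<\infty$ and square-integrable solutions $u_h$. The triangle inequality turns (5) into

$$\big(\mathbb E\|\mathcal Q(h)-u_h\|^2\big)^{1/2}\ge\big(\mathbb E\|u_h-\mathbb Eu_h\|^2\big)^{1/2}-C\,\mathcal L_{\rm MD}(\mathcal Q)^{1/2}.$$

Now let $d_c\le d<3K-4m$, which covers Burgers with $d=1$ and KS with $2\le d\le7$. By Theorem 6, the population least-squares fit over quadratic operators has MD loss tending to zero as its resolution grows. In that limit its test error is no better than that of a constant prediction. This holds for every amplitude of the prior, including amplitudes at which the equation is almost linear.

### 4.2 Calibration and Transport

Liu et al. (2026) argue that calibrating a prior to the target is difficult. They instead train along the path

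$$v_s=\big((1-s)u(0)+s\,\mathcal T(u(0)),\ (1-s)f\big),\qquad 0\le s\le1,$$

where $\mathcal T$ transports initial conditions. Let $\mathcal G$ denote the solution operator of the initial-value problem. We take $\mathcal T$ and $\mathcal G$ to be measurable.

**Corollary 9 (Persistence of the leak).**

1. *In the setting of Theorem 6(2) or Theorem 7, the law of $f|_O$ is singular with respect to the law of $f'+\theta h$ on $O$. Here $f'$ is any random distribution, $h$ is any nonzero real trigonometric polynomial, and $\theta$ is any atomless real variable independent of $f'$.*
2. *In the setting of Theorem 7, a single blind operator almost surely maps $(1-s)f|_O$ to $\mathcal G(v_s)$ for all $s\in[0,1)$, and returns $0$ at $s=1$.*

The targets in the first part include every stationary Gaussian field with nonzero covariance. Within these families of priors, no calibration can remove the singularity. The second part is a statement about information only. At no stage before the endpoint do the training inputs oblige an operator to read the initial condition.

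## 5 Discussion

**A Diagnostic.** The quantity $J(E)$ can be computed from the equation and the grid before training. The results also suggest a direct test. Delete the initial condition and the low modes, whiten what remains, and retrain. A loss well below $\mathbb E\|u\|^2$ reveals a leak.

**Scope.** Our results concern population losses and high-resolution limits for scalar equations. The modes used in Theorem 6 have $|\tau|\asymp|\xi|^K$, which a coarse time grid may not resolve. Theorem 7 assumes exact arithmetic. Theorem 8 treats quadratic operators whose only input is a time-periodic forcing. We do not prove that gradient descent on a deep network finds these shortcuts, and we do not claim that they explain the errors measured by Liu et al. (2026).

## 6 Related Work

**Manufactured Data and Shortcuts.** The closest result is the singularity theorem of Liu et al. (2026), whose Kirchhoff example prompted our question. Singularity allows one to tell which of two distributions produced an input. Our results recover the entire label and say exactly when this is possible.

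Geirhos et al. (2020) survey shortcut learning. Davis (2019) points to artifacts of backward data generation in symbolic integration. Yehuda et al. (2020) prove, under a complexity assumption, that efficient generators of labeled instances of NP-hard problems sample from easier subproblems. For PDE surrogates, Patel (2026) studies discretization signatures inherited from solvers, and Liang and Liu (2026) study deliberately poisoned data. The leak studied here occurs in exact, unaltered pairs.

**Statistics of Random Fields.** The threshold $d\ge K-2m$ is known from linear theory. Huebner and Rozovskii (1995) show that it governs consistent estimation of a constant coefficient of order $m$ in a diagonalizable linear stochastic PDE. Anderes (2010) recovers lower-order covariance parameters by quadratic variations, and our estimators follow that idea. Altmeyer and Reiß (2021) estimate a varying diffusivity from local measurements. Golubev et al. (2010) prove a white-noise equivalence for spectral density estimation.

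In these works the unknown is a deterministic parameter of a Gaussian model. Here the observation is non-Gaussian, and the unknown is the same random field that supplies the noise.

**Nonlinear Images of Gaussian Measures.** Ramer (1974) gives a Hilbert–Schmidt criterion for absolute continuity, and Theorem 6(1) is in its spirit. Hairer et al. (2024) give conditions under which solutions of singular stochastic PDEs have laws singular to those of the linearized equations. Berestycki et al. (2023) recover the Gaussian free field from a nonlinear function of it, the Liouville measure.

**Proof Techniques.** Lemma 10 is a probabilistic form of the paralinearization of Bony (1981). Lemma 12 uses the integration-by-parts approach to total variation (see Nourdin and Poly, 2013). The limit in Theorem 4 follows the method of Le Cam (1986). The growth comparison in Theorem 7 is inspired by the lemma of Clunie (1962) on complex differential equations.

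## 7 Conclusion

A manufactured forcing carries a copy of its label in its fine scales. For Matérn-type priors we computed the strength of this copy and found the dimension at which it becomes exact. We also showed that a smoother prior can leak below that dimension, and that least squares over quadratic operators can be forced to abandon the large scales of its input. Systems such as complex Ginzburg–Landau and Navier–Stokes, and collapse for richer model classes, remain open.

# Appendix

Appendix A collects auxiliary results. Appendices B–E prove Theorems 4, 6, 7 and 8, and Appendix F proves Corollary 9.

## A Notation and Auxiliary Results

We write $\|\cdot\|_{L^p}$ for norms on the probability space and $\mathcal F_R=\sigma(g_k:|k|\le R)$. We use four standard facts.

- **Wick isometry** (Janson, 1997). For a symmetric kernel $c$,
$$\mathbb E\Big|\sum c(k_1,\dots,k_n){:}g_{k_1}\cdots g_{k_n}{:}\Big|^2=n!\sum|c|^2.$$
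- **Hypercontractivity** (Janson, 1997). For Hilbert-valued Gaussian polynomials, the $L^4$ norm is bounded by the $L^2$ norm times a constant depending only on the degree.
- **Gaussian divergence** (Nualart, 2006). Under the standard Gaussian measure, $\delta U=x\cdot U-\operatorname{div}U$ satisfies $\mathbb E[\nabla\phi\cdot U]=\mathbb E[\phi\,\delta U]$ and $\mathbb E(\delta U)^2\le\mathbb E|U|^2+\mathbb E\|DU\|_{\rm HS}^2$.
- **Lusin–Souslin theorem** (Kechris, 1995, Section 15.A). An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.

The next two lemmas use Assumption 2. For a real polynomial $\Psi$, put $Y^\Psi_k=\widehat{\Psi(u)}(k)/\sigma_k$.

**Lemma 10 (Linearization).** *We have $\sup_k\|Y_k^\Psi\|_{L^4}<\infty$. For every $\varepsilon>0$ there are $R$ and an $\mathcal F_R$-measurable real trigonometric polynomial $V$, taking finitely many values, such that*

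$$\mathbb E\|V-\Psi'(u)\|^2\le\varepsilon^2,\qquad\limsup_{|k|\to\infty}\Big\|Y^\Psi_k-\sum_j\hat V(j)g_{k-j}\Big\|_{L^4}\le\varepsilon.$$

*Proof.* Expand $\Psi(u)=\sum_nc_n{:}u^n{:}$, so that $\Psi'(u)=\sum_n nc_n{:}u^{n-1}{:}$. For $n\geq1$,

$$\widehat{{:}u^n{:}}(k)=\sum_{k_1+\dots+k_n=k}\sigma_{k_1}\cdots\sigma_{k_n}\,{:}g_{k_1}\cdots g_{k_n}{:}\,.$$

In each tuple, the smallest $S_{k_i}$ is at most $C_S^{n-1}S_k$, and the other indices determine the tuple. The second moment of the sum is therefore $O(S_k)$. Hypercontractivity gives the first claim.

The same argument shows that tuples with at least two indices of norm greater than $R$ contribute second moment $O(S_k\sum_{|j|>R}S_j)$. For $|k|>nR$, every other tuple has exactly one such index. By independence, these tuples contribute

$$n\sum_j\widehat{{:}u_R^{n-1}{:}}(j)\,\sigma_{k-j}g_{k-j},\qquad u_R=\Pi_{\{|k|\le R\}}u.$$

This sum is finite, and $\sigma_{k-j}/\sigma_k\to1$. Hence both estimates hold with $\varepsilon/2$ for

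$$V_R=\sum_nnc_n{:}u_R^{n-1}{:}=\mathbb E[\Psi'(u)\mid\mathcal F_R]$$

when $R$ is large. Finally, approximate the finitely many coefficients of $V_R$ in $L^4$ by simple $\mathcal F_R$-measurable variables. ∎

**Lemma 11 (Averaging).** *Let $b^n$ be finitely supported complex sequences whose supports escape to infinity. Suppose $\sup_n\|b^n\|_{\ell^1}<\infty$, $\|b^n\|_{\ell^2}\to0$ and $\sum_kb^n_k\to\beta$. Then for all frequencies $i,i'$,*

$$\sum_kb_k^n\,Y^\Psi_{k-i}\,\bar g_{k-i'}\longrightarrow\beta\,\widehat{\Psi'(u)}(i'-i)\quad\text{in }L^2.$$

*Proof.* By Lemma 10 and Hölder's inequality, replacing $Y^\Psi_{k-i}$ with $\sum_j\hat V(j)g_{k-i-j}$ costs $O(\varepsilon)$ in $L^2$. The sum $\sum_kb^n_kg_{k-i-j}\bar g_{k-i'}$ has mean $\delta_{j,i'-i}\sum_kb^n_k$ and variance at most $2\|b^n\|_{\ell^2}^2$. Since $V$ takes finitely many values, the modified expression tends to $\beta\hat V(i'-i)$. Let $\varepsilon\to0$. ∎

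**Lemma 12 (Small polynomial shifts).** *Let $G$ be standard Gaussian in $\mathbb R^N$, and let $F:\mathbb R^N\to\mathbb R^N$ be a polynomial map of degree at most $\ell$. Then*

$$d_{\rm TV}(G+F(G),G)\le C_\ell\,(\mathbb E|F(G)|^2)^{1/2},$$

*where $C_\ell$ does not depend on $N$.*

*Proof.* Let $\varepsilon^2=\mathbb E|F|^2$, and assume $\varepsilon\le1$. The Hermite expansion and hypercontractivity bound the $L^4$ norms of $|F|$, $\|DF\|_{\rm HS}$ and $\|D^2F\|_{\rm HS}$ by $C_\ell\varepsilon$.

Let $\chi=\vartheta(\|DF\|_{\rm HS}^2)$, where $\vartheta$ is a smooth cutoff equal to $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$. Then $\mathbb E(1-\chi)\le C_\ell\varepsilon^2$. For $s\in[0,1]$, put $U_s=\chi\,(I+sDF)^{-1}F$. The inverse has norm at most $2$ on the support of $\chi$, so

$$|U_s|\le2|F|,\qquad\|DU_s\|_{\rm HS}\le C\big(\|DF\|_{\rm HS}+|F|\,\|D^2F\|_{\rm HS}\big).$$

Thus $\|\delta U_s\|_{L^2}\le C_\ell\varepsilon$. For a test function $\phi$ with $|\phi|\le1$, set $\phi_s(x)=\phi(x+sF(x))$. Then

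$$\frac d{ds}\mathbb E[\chi\phi_s]=\mathbb E[\nabla\phi_s\cdot U_s]=\mathbb E[\phi_s\,\delta U_s].$$

Integrating in $s$ and removing $\chi$ gives $|\mathbb E\phi_1-\mathbb E\phi_0|\le C_\ell\varepsilon$. ∎

## B Proof of Theorem 4

By martingale convergence, we may replace $E_n$ with finite symmetric subsets while changing the mmse and $w^n$ by $o(1)$. We therefore assume that $E_n$ is finite.

The map $\varphi\mapsto\operatorname{mmse}(\varphi\mid X)^{1/2}$ is $1$-Lipschitz on $L^2$, and the mmse is additive over orthonormal coordinates. It thus suffices to treat a real, bounded, $\mathcal F_R$-measurable $\varphi$. For such $\varphi$, the mmse is the infimum of $\mathbb E(\varphi-a(X))^2$ over $|a|\le\|\varphi\|_\infty$. It is therefore $4\|\varphi\|_\infty^2$-Lipschitz in the law of $(\varphi,X)$ with respect to total variation.

**Step 1. Reduction to a Gaussian mixture.** Observing $\Pi_{E_n}f$ is equivalent to observing

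$$X_k=\frac{\hat f(k)}{p_k\sigma_k}=g_k+r_kY^\Phi_k,\qquad k\in E_n.$$

The vector $g=(g_k)_{k\in E_n}$ is standard Gaussian in the real Euclidean space $H_n=\{x\in\mathbb C^{E_n}:x_{-k}=\bar x_k\}$. Take $V$ from Lemma 10 with $\Psi=\Phi$, enlarging $R$ if needed. Define an operator on $H_n$ by

$$(T^Vx)_k=r_k\sum_{l\in E_n}\hat V(k-l)x_l.$$

Then $\|T^V\|_{\rm op}\to0$ and $\|T^V\|_{\rm HS}=O(1)$, uniformly over the finitely many values of $V$.

Write $X=(I+T^V)g+F$. If $k\in E_n$ and $k-j\notin E_n$, then $r_k=w^n_k-w^n_{k-j}$. Lemma 10 and (3) therefore give $\limsup_n\mathbb E|F|^2\le C\varepsilon^2$.

For large $n$, condition on $(g_k)_{k\notin E_n}$. This fixes $\varphi$ and $V$, and $F$ becomes a polynomial in $g$ of degree at most $\ell$. Lemma 12, applied to $(I+T^V)^{-1}F$, gives

$$\limsup_n\,d_{\rm TV}\big((\varphi,X),(\varphi,\tilde X)\big)\le C\varepsilon,\qquad\tilde X=(I+T^V)g.\tag{6}$$

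**Step 2. Likelihood ratios.** Fix a deterministic real trigonometric polynomial $v$ and let $T=T^v$. Let $\Lambda_n(v)$ be the density of the law of $(I+T)g$ with respect to the law of $g$.

The covariance of $(I+T)g$ is $I+M$, where $M=T+T^*+TT^*$ and $\|TT^*\|_{\rm HS}\to0$. An eigenvalue $\lambda$ of $M$, with coordinate $y$, contributes

$$\frac{\lambda}{2(1+\lambda)}(y^2-1)-\frac{\lambda^2}4+O(|\lambda|^3)$$

to $\log\Lambda_n(v)$. Under the standard Gaussian measure, it follows that

$$\log\Lambda_n(v)=\Delta_n(v)-\tfrac12\operatorname{Var}\Delta_n(v)+o_P(1),\qquad\Delta_n(v)=\langle x,Tx\rangle-\operatorname{tr}T.$$

By (3),

$$\operatorname{Var}\Delta_n(v)=\tfrac12\|T+T^*\|_{\rm HS}^2=\tfrac12\sum_{k,l\in E_n}|\hat v(k-l)|^2\,|r_k+\bar r_l|^2\longrightarrow J\|v\|^2.$$

Since $\|T\|_{\rm op}\to0$, Lyapunov's theorem shows that $\Delta_n(v)$ is asymptotically normal. It is also linear in $v$.

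Let $v_1,\dots,v_N$ be the values of $V$. By the Cramér–Wold device, $(\Lambda_n(v_i))_i$ converges in law to

$$\Big(\exp\big(\sqrt J\,W(v_i)-\tfrac J2\|v_i\|^2\big)\Big)_i .$$

These are the likelihood ratios of $\sqrt Jv_i+W$ with respect to $W$. All the ratios and their limits are nonnegative with mean one, so the sequence is uniformly integrable.

**Step 3. Convergence of the risk.** Put $\pi_i=\mathbb P(V=v_i)$ and $\varphi_i=\mathbb E[\varphi\mathbf 1_{V=v_i}]$. Since $(\varphi,V)$ is independent of $g$,

$$\operatorname{mmse}(\varphi\mid\tilde X)=\mathbb E\varphi^2-\mathbb E\,\frac{\big(\sum_i\varphi_i\Lambda_n(v_i)\big)^2}{\sum_i\pi_i\Lambda_n(v_i)},$$

where the last expectation is under the standard Gaussian measure. The fraction is continuous in the ratios and bounded by $\|\varphi\|_\infty^2\sum_i\pi_i\Lambda_n(v_i)$. By Step 2, this mmse converges to $\operatorname{mmse}(\varphi\mid\sqrt JV+W)$.

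Given $u$, the laws of $\sqrt JV+W$ and $\sqrt J\Phi'(u)+W$ are within $\sqrt J\|V-\Phi'(u)\|$ in total variation. Combining this with (6) and letting $\varepsilon\to0$ proves the main claim. When $\Phi'(u)=u$, Gaussian conditioning in each mode gives (4).

**Step 4. Attainment.** Let $\Phi(u)=u^2/2$. If $J=0$, the zero operator suffices. Otherwise set

$$a_k=\frac{\mathbf 1_{E_n}(k)\operatorname{Re}r_k}{J(E_n)},\qquad\text{so that}\qquad\sum_ka_kr_k=\frac12,\quad\|a\|_{\ell^2}^2=\frac1{2J(E_n)}.\tag{7}$$

Let $b_2(k)=a_k/(|p_k|^2S_k)$ and $Q=\Pi_{E_n}f\cdot b_2(D)f-\sum_ka_k$. Then

$$\hat Q(j)=\sum_ka_k\theta_k\big(X_{k+j}\bar X_k-\delta_{j0}\big),\qquad\theta_k=\mathbf 1_{E_n}(k+j)\,\frac{p_{k+j}\sigma_{k+j}}{p_k\sigma_k}.$$

By (3), $\|a\theta-a\|_{\ell^2}\to0$ and $\|a_{\cdot+j}-a\|_{\ell^2}\to0$.

Substitute $X=g+rY^\Phi$. Each of the two cross terms tends to $\hat u(j)/2$ by Lemma 11. The term quadratic in $Y^\Phi$ is $O(\|a\|_{\ell^\infty}\|w^n\|_{\ell^2}^2)=o(1)$ in $L^2$. The remaining term lies in the second chaos, so it is orthogonal to $\hat u(j)$. Its second moment is $2\|a\|_{\ell^2}^2+o(1)$, which tends to $1/J$.

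Apply the multiplier $b_0(j)=\mathbf 1_{|j|\le L}\,JS_j/(1+JS_j)$ to $Q$, and let $L\to\infty$ slowly. The losses of the resulting product layers converge to (4). ∎

## C Proof of Theorem 6

### C.1 Proof of part 1

If $d<d_c$, then $r\in\ell^2$ by (1). Theorem 4 applies to $E_n=\{|k|>n\}$ with $J=0$, so the mmse of every $\varphi$ tends to its variance.

A bounded function of the output of a blind operator is measurable with respect to $\Pi_{E_n}f$ for every $n$. Its mmse is always zero, so its variance vanishes. ∎

### C.2 Proof of parts 2 and 3

**Step 1. Choice of frequencies.** Choose $\xi_0\ne0$ with $q_m(\xi_0)\ne0$. This number is real or purely imaginary, so

$$\operatorname{Re}\frac{q_m(\xi_0)}{i+A_K(\xi_0)}\neq0.$$

Let $B$ be a small ball around $(1,\xi_0)$, and set $\Gamma_l=\{k:\pm(2^{-Kl}\tau,2^{-l}\xi)\in B\}$. For large $l$ these sets are disjoint and have $\asymp2^{l(K+d)}$ elements. On $\Gamma_l$,

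$$|p_k|\asymp2^{lK},\qquad|q_k|\asymp2^{lm},\qquad|\operatorname{Re}r_k|\asymp|r_k|.$$

Let $\Gamma$ be their union over large $l$, and let $E_n=\Gamma_n\cup\dots\cup\Gamma_{2n}$. Since $d\ge d_c$,

$$J(E_n)\asymp\sum_{l=n}^{2n}2^{l(d-d_c)}\longrightarrow\infty.$$

The weights $a$ in (7) therefore satisfy $\|a\|_{\ell^2}\to0$ and $\|ar\|_{\ell^1}=O(1)$.

**Step 2. Localization.** Splitting $k$ dyadically in Assumption 2 gives $1/S_k\le C\langle k\rangle^b$ for some $b$. Hence

$$S_{k-i}/S_k\le C_S\max(1,S_{k-i}/S_i)\le C\langle i\rangle^b.$$

For $k\in\Gamma$, the ratios $p_{k-i}/p_k$ and $q_{k-i}/q_k$ are likewise bounded by a polynomial in $i$. All three ratios tend to $1$ as $k\to\infty$ in $\Gamma$.

Let $\psi$ be a smooth complex function. Call $(Z_k)_{k\in\Gamma}$ a *modulation of $\Psi$ by $\psi$* if

$$Z_k=\sum_ic_{k,i}Y^\Psi_{k-i},\qquad\sum_i\sup_k|c_{k,i}|<\infty,\qquad c_{k,i}\to\hat\psi(i)\ \text{ as }k\to\infty,$$

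with deterministic coefficients. Modulations are bounded in $L^4$. The ratio bounds show that $\widehat{\psi\Psi(u)}(k)/\sigma_k$ is a modulation of $\Psi$ by $\psi$. They also show that

$$X_k^\psi:=\frac{\widehat{\psi f}(k)}{p_k\sigma_k}=G_k^\psi+r_kZ_k^\psi,$$

where $G^\psi$ and $Z^\psi$ are modulations by $\psi$ of the identity and of $\Phi$, respectively.

Let $Z$ be a modulation of $\Psi$ by $\psi$, let $\chi$ be smooth, and let $b^n$ be supported in $\Gamma$ and satisfy the hypotheses of Lemma 11. Apply that lemma to each pair $(i,i')$ and sum by dominated convergence. This gives

$$\sum_kb^n_kZ_k\overline{G^\chi_k}\longrightarrow\beta\int\psi\bar\chi\,\Psi'(u)\quad\text{in }L^2.\tag{8}$$

**Step 3. Three limits.** We claim that, in $L^2$,

$$\frac1{|E_n|}\sum_{k\in E_n}|X^\chi_k|^2\longrightarrow\int|\chi|^2,\tag{9}$$

$$\sum_ka_k\Big(X^\psi_k\overline{X^\chi_k}-\mathbb E\,G^\psi_k\overline{G^\chi_k}\Big)\longrightarrow\int\psi\bar\chi\,\Phi'(u),\tag{10}$$

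$$\frac1{|E_n|}\sum_{k\in E_n}\frac{\widehat{\psi\Psi(u)}(k)}{\sigma_k}\,\overline{X^\chi_k}\longrightarrow\int\psi\bar\chi\,\Psi'(u).\tag{11}$$

For (9) and (11), use (8) with $b^n=\mathbf 1_{E_n}/|E_n|$. All terms containing $r_k$ vanish in the limit.

For (10), the centered Gaussian term is $O(\|a\|_{\ell^2})$, by the variance bound in the proof of Lemma 11 summed over $(i,i')$. Each cross term tends to half of the limit, by (8) with $b^n=ar$. The last term is $O(\sum_k|a_k||r_k|^2)=o(1)$.

**Step 4. The decoder.** Fix countably many nonzero real cutoffs $\chi\in C_c^\infty(O)$ such that the sets $\{\chi=1\}$ cover $O$. Pass to a deterministic subsequence along which the countably many limits used below hold almost surely. Given $\lambda f|_O$, proceed as follows.

1. Recover $\lambda$ from (9) and divide by it.
2. Recover $\chi^2\Phi'(u)$ from (10) with $\psi=\chi e_{-j}$, for all $j$.
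3. For $l=1,\dots,\ell-2$, pass from $\chi^{l+1}\Phi^{(l)}(u)$ to $\chi^{l+2}\Phi^{(l+1)}(u)$, using (11) with $\Psi=\Phi^{(l)}$ and $\psi=\chi^{l+1}e_{-j}$.
4. Since $\Phi^{(\ell-1)}$ is affine and nonconstant, read off $u$ at each point from the first cutoff that equals $1$ there.

Define $\mathcal S$ on $\mathcal D'(O)$ by this procedure. Return $0$ if a limit fails to exist, if the recovered $\lambda$ is zero, or if a recovered function is not in $L^2$. The map is measurable.

Adding $h\in C^\infty(O)$ to an input changes its localized Fourier coefficients by rapidly decaying terms. The other factors in the statistics grow at most polynomially, and $E_n$ escapes to infinity. No limit is affected, which proves part 2.

For part 3, take $\chi=1$ and $\psi=e_{-j}$ in (10). The left side is the $j$th Fourier coefficient of $f\cdot b_2(D)f-\sum_ka_k$, with $b_2$ as in Appendix B. It tends to $\hat u(j)$ in $L^2$. Projecting onto $|j|\le L$ gives a product layer that reads only modes within distance $L$ of $E_n$. Its loss tends to $\sum_{|j|>L}S_j$, which is small for large $L$. ∎

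## D Proof of Theorem 7

Let $\mathcal X$ be $C(\mathbb T;\mathbb C)$ if $P(0)>0$, and its mean-zero subspace if $P(0)=0$. We write $\operatorname{osc}$ for the diameter of the range of a function.

### D.1 A stable square root

**Lemma 13 (Square roots near a profile).** *There are $\phi\in\mathcal X$ with $|\phi|\ge1/2$ and constants $\delta\in(0,1/4)$ and $C$ with the following property. If $U,U'\in\mathcal X$ satisfy $\|U-\phi\|_\infty\le\delta$ and*

$$\varepsilon:=\operatorname{osc}(U^2-U'^2)+\Big|\int(U-U')\Big|\le\delta,$$

*then $\min_\pm\|U\mp U'\|_\infty\le C\varepsilon$.*

*Proof.* Implicit constants below are absolute, and $\delta$ is chosen small at the end. We use the following consequence of connectedness. If $Z$ is continuous on a connected set and $|Z^2-b|\le\delta$, then $Z$ stays within $3\sqrt\delta$ of a single square root of $b$.

Write $U^2-U'^2=b+O(\varepsilon)$ with $b\in\mathbb C$.

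If $P(0)>0$, take $\phi=1$. Then $U'$ is within $O(\sqrt\delta)$ of a constant, and the condition on the means gives $U'=1+O(\sqrt\delta)$.

If $P(0)=0$, choose a continuous complex function $\phi_0$ with $1\le|\phi_0|\le2$. Require it to equal $2$ on an arc of measure $(1-\delta)/3$ and $-1$ on an arc of measure $2(1-\delta)/3$. Put $\phi=\phi_0-\int\phi_0=\phi_0+O(\delta)$.

On the two arcs, $U'$ equals $\alpha+O(\sqrt\delta)$ and $\beta+O(\sqrt\delta)$, where $\alpha^2=4-b$ and $\beta^2=1-b$. Since $\int U'=0$,

$$|\alpha+2\beta|\lesssim\sqrt\delta\,(1+|b|)^{1/2}.$$

Multiplying by $|\alpha-2\beta|$ gives $3|b|\lesssim\sqrt\delta(1+|b|)$, so $b=O(\sqrt\delta)$. Thus $(U'/\phi_0)^2=1+O(\sqrt\delta)$, and $U'=\pm\phi+O(\delta^{1/4})$. Both means vanish, so we may replace $U'$ with $-U'$ and assume the plus sign. Note also that $\int1/\phi=-1/2+O(\delta)$.

In both cases, $|U+U'|$ and $|\int(U+U')^{-1}|$ are bounded below. Integrating

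$$U-U'=\frac{b+O(\varepsilon)}{U+U'}$$

gives $b=O(\varepsilon)$, and the claim follows. ∎

### D.2 Proof of the theorem

**Step 1. Complex time.** Write

$$u=\sum_{n\in\mathbb Z}e^{-cn^2}\eta_n(x)\zeta^n,\qquad\zeta=e^{it}.$$

The $\eta_n$ with $n\ge1$ are i.i.d. complex Gaussian elements of $H^5\subset C^4$, and their law has full support in $\mathcal X$. On the circle $\zeta=e^{2cn}\omega$, $|\omega|=1$,

$$u=e^{cn^2}\omega^nU_n(\omega,x),\qquad U_n=\sum_je^{-cj^2}\eta_{n+j}\,\omega^j.$$

Let $f_n(x)$ denote the $n$th temporal Fourier coefficient of $f$. The following properties hold almost surely.

- (a) $\eta_n\in\mathcal X$ for all $n$, and $\|\eta_n\|_{C^4}=O(\langle n\rangle^{1/2})$.
- (b) For every $\phi\in\mathcal X$, $\liminf_n\sup_{|\omega|=1}\|U_n(\omega,\cdot)-\phi\|_\infty=0$.
- (c) The Cesàro means of $e^{2cn^2}\|f_{2n}\|_\infty$ converge to a deterministic constant $c_0\in(0,\infty)$.

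Property (a) follows from Borel–Cantelli. For the other two, replace $(\eta_n)_{n\le0}$ with independent copies of $\eta_1$. This changes the quantities involved by $o(1)$ and makes the sequence i.i.d.

The stationary ergodic sequence $\|\eta_n-\phi\|_\infty+\sum_{j\ne0}e^{-cj^2}\|\eta_{n+j}\|_\infty$ is arbitrarily small with positive probability. Birkhoff's theorem and separability of $\mathcal X$ give (b). For (c), apply Birkhoff's theorem to

$$e^{2cn^2}f_{2n}=\tfrac12\partial_x\sum_je^{-2cj^2}\eta_{n+j}\eta_{n-j}+o(1).$$

The main term is integrable, and it is nonzero by the Wick isometry.

Let $\mathcal A$ be the Borel set of real fields satisfying (a)–(c). Each $u\in\mathcal A$ extends holomorphically to $\zeta\ne0$. On the circles above,

$$\|U_n\|_{C^4}=O(n^{1/2}),\qquad\mathcal Lu=e^{cn^2}\omega^n\big(inU_n+O(n^{1/2})\big).\tag{12}$$

Let $\mathcal P$ be the space of real continuous functions that are trigonometric polynomials in $t$. We show that

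$$(u,\lambda,h)\longmapsto(\lambda\mathcal N(u)+h)|_O\tag{13}$$

is injective on $\mathcal A\times(0,\infty)\times\mathcal P$. Equality of two images extends from $O$ to all $\zeta\ne0$ by analyticity. Property (c) then forces the two values of $\lambda$ to agree. It remains to show that $u=u'$ whenever $u,u'\in\mathcal A$ and $\mathcal N(u)-\mathcal N(u')=h\in\mathcal P$. Let $M$ bound the temporal degree of $h$.

**Step 2. One of $u\mp u'$ is a trigonometric polynomial in $t$.** We have

$$\partial_x(u^2-u'^2)=2h-2\mathcal L(u-u').$$

Integrating in $x$ shows that $\int(u-u')\,dx$ is a trigonometric polynomial of degree at most $M$. Together with (12), these identities give

$$\operatorname{osc}_x(U_n^2-U_n'^2)+\Big|\int(U_n-U'_n)\,dx\Big|=O\big(e^{2cn(M+1)-cn^2}\big),$$

uniformly on $|\omega|=1$.

By (b), there are infinitely many $n$ for which Lemma 13 applies at every $\omega$. Its sign is independent of $\omega$ by continuity, and independent of $n$ along a subsequence. Hence $z=u\mp u'$ satisfies $|z|\le C|\zeta|^{M+1}$ on a sequence of circles with radii tending to infinity. By Cauchy's estimates, its temporal coefficients of index above $M+1$ vanish. Since $z$ is real, $z\in\mathcal P$.

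**Step 3. The sign and the polynomial.** Substituting $u'=\pm(u-z)$ into $\mathcal N(u)-\mathcal N(u')=h$ gives

$$(1\mp1)\,\mathcal Lu+\partial_x(uz)\in\mathcal P.\tag{14}$$

Suppose $z\ne0$, and let $z_N(x)\zeta^N$ be its top term, so that $N\ge0$. Suppose also that the upper sign holds or that $N\ge1$. Evaluate (14) at $\zeta=e^{2cn}$ and divide by $e^{cn^2}\zeta^N$. By (12),

$$\partial_x\big(z_NU_n(1,\cdot)\big)\to0\quad\text{uniformly}.$$

Applying (b) with $\phi=e^{ix}$ and $\phi=e^{-ix}$ shows that $z_Ne^{ix}$ and $z_Ne^{-ix}$ are both constant. This forces $z_N=0$, a contradiction.

With the lower sign, $z$ is therefore independent of $t$. Dividing (14) by $ne^{cn^2}$ then gives $U_n(1,\cdot)\to0$, which contradicts (b). So the upper sign holds and $z=0$.

**Step 4. Measurability.** By the Lusin–Souslin theorem, (13) has a Borel inverse on its Borel image. Let $\mathcal S$ return $u|_O$ on this image and $0$ elsewhere. The image is invariant under addition of elements of $\mathcal P$, so $\mathcal S$ is blind. By (c), the image does not contain $0$. ∎

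## E Proof of Theorem 8

**Step 1. Reduction to one total frequency.** Each coordinate of $\mathcal Q$ in an orthonormal basis has the form $c+\sum_jP_j$, where

$$P_j=\alpha_j\hat f(j)+\sum_k\beta_{k,j-k}\,\hat f(k)\hat f(j-k)$$

and $\beta$ is symmetric. Modes with $p_k=q_k=0$ vanish in both $f$ and $h$, so we set their coefficients to zero.

Let $\pi_{\ge2}$ be the projection onto Wiener chaoses of order at least two. The label $u$ lies in the first chaos, so the loss of this coordinate is at least $\|\pi_{\ge2}\sum_jP_j\|_{L^2}^2$.

Translations of $u$ preserve its law and each chaos, and they multiply $P_j$ by the character $e_j$. Hence the variables $\pi_{\ge2}P_j$ are orthogonal. Only finitely many coefficients affect $\mathcal Q(h)-\mathcal Q(0)$. It therefore suffices to prove

$$|\alpha_jq_j|+|\beta_{k,j-k}|\le C_{j,k}\,\|\pi_{\ge2}P_j\|_{L^2}\tag{15}$$

and to sum the squares over the coordinates of $\mathcal Q$.

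**Step 2. Compactness.** Fix $j$, write $Y=Y^\Phi$, and set

$$\rho_k=|p_k|+|q_k|,\qquad\tilde p_k=p_k/\rho_k,\qquad\tilde q_k=q_k/\rho_k,$$

$$\alpha=\alpha_jq_j,\qquad b_k=\beta_{k,j-k}\,\rho_k\sigma_k\,\rho_{j-k}\sigma_{j-k}.$$

The second-chaos component of $P_j$ is

$$\sum_kb_k\,\tilde p_k\tilde p_{j-k}\,{:}g_kg_{j-k}{:}\;+\;\alpha\sigma_j\,\pi_2Y_j\;+\;\sum_kb_k\,\tilde q_k\tilde q_{j-k}\,\pi_2(Y_kY_{j-k}).\tag{16}$$

Here $\tilde p_k\tilde p_{j-k}\to1$. By (1) and $d<3K-4m$, we have $\tilde q\in\ell^4$. Together with Lemma 10, this shows that the last sum is a Hilbert–Schmidt operator in $b\in\ell^2$.

Thus (16) equals $\sum_kb_k{:}g_kg_{j-k}{:}$ plus a compact operator applied to $(\alpha,b)$. Since $b_k=b_{j-k}$, the former has norm $\sqrt2\|b\|_{\ell^2}$.

Suppose (15) fails. Then some finitely supported unit vectors $(\alpha^n,b^n)\in\mathbb C\times\ell^2$ satisfy $\pi_{\ge2}P_j\to0$. A subsequence converges weakly, and the decomposition of (16) makes the convergence strong. The limit $(\alpha,b)$ is a unit vector at which (16) vanishes.

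Each entry of the symmetrized third- and fourth-chaos kernels involves only finitely many $b_k$. These entries also vanish at the limit. Write $\beta_k$ for the limiting value of $\beta_{k,j-k}$.

**Step 3. The limit is zero.** Put $\gamma(k)=\beta_kq_kq_{j-k}$. The fourth chaos gives

$$\gamma(k_1+k_2)+\gamma(k_1+k_3)+\gamma(k_1+k_4)=0\qquad\text{whenever }k_1+k_2+k_3+k_4=j.$$

The tuple $(k,j-k,0,0)$ yields $\gamma(j)+2\gamma(k)=0$ for all $k$. Taking $k=j$ shows that $\gamma(j)=0$, so $\gamma\equiv0$.

Put $\gamma'(k)=\beta_kp_kq_{j-k}$. The third chaos gives

$$\gamma'(k_1)+\gamma'(k_2)+\gamma'(k_3)=0\qquad\text{whenever }k_1+k_2+k_3=j.$$

Since $\gamma\equiv0$, the function $\gamma'$ vanishes wherever $q_k\ne0$. As $q$ is a nonzero polynomial, for any $k_1$ we can choose $k_2,k_3$ with $q_{k_2}q_{k_3}\ne0$. Hence $\gamma'\equiv0$.

It follows that $\beta_kq_{j-k}=0$ for all $k$. By symmetry, $\beta_k=0$ unless $q_k=q_{j-k}=0$. The last sum in (16) therefore vanishes, and the rest of (16) gives

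$$\beta_kp_kp_{j-k}+\alpha/2=0\qquad\text{for all }k.$$

Choosing $k$ with $q_k\ne0$ gives $\alpha=0$. On retained modes with $q_k=q_{j-k}=0$ we have $p_kp_{j-k}\ne0$, so $\beta\equiv0$. This contradicts the normalization and proves (15). ∎

## F Proof of Corollary 9

For part 1, consider the measurable set

$$\{v:\ \mathcal Sv\in L^\ell(O),\ \mathcal N(\mathcal Sv)=v\}.$$

It contains $f|_O$ almost surely. Since $\mathcal S$ is constant along lines in the direction $h$, the set meets each such line at most once. Conditioning on $f'$ shows that it contains $f'+\theta h$ with probability zero.

For part 2, the inverse of (13) recovers both $u$ and $\lambda=1-s$ from the forcing modulo $\mathcal P$. These determine $v_s$. Return $\mathcal G(v_s)$ when this recovery succeeds with $\lambda\le1$, and return $0$ otherwise. ∎
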